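# A short proof of primal convergence for the proximal point exponential penalty method in linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of a theorem of Alvarez and Cominetti on the iteration

$$\frac{u^k-u^{k-1}}{\lambda_k}\in-\partial_{\varepsilon_k}f(u^k,r_k)+\nu^k,$$

where $f(\cdot,r)$ is the exponential penalty function of a linear program with a nonempty bounded optimal set. The theorem states that $u^k$ converges to an optimal solution whenever $r_k\to0^+$, $\sum\lambda_k=\infty$ and $\sum[\varepsilon_k+\|\nu^k\|]\lambda_k<\infty$. The proof takes two cluster points at maximal distance and tests the subgradient inequality along the segment that joins them. It needs no projected iteration, rescaling of stepsizes or subdifferential calculus.

**Key words.** proximal point – exponential penalty – linear programming – cluster points

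## 1. Introduction and main result

Let $A$ be an $m\times n$ matrix with rows $A_i$, let $b\in\mathbb R^m$ and $c\in\mathbb R^n$, and denote by $S(P)$ the optimal set of

$$\min_{x\in\mathbb R^n}\{c^{\mathrm T}x: Ax\le b\}.\tag{P}$$

With $s_i(x)=A_ix-b_i$, the exponential penalty function of (P) is

$$f(x,r)=c^{\mathrm T}x+r\sum_{i=1}^m\exp[s_i(x)/r],\qquad r>0.$$

Starting from a point $u^0$, we take one inexact proximal step for each penalty parameter $r_k>0$:

$$\frac{u^k-u^{k-1}}{\lambda_k}\in-\partial_{\varepsilon_k}f(u^k,r_k)+\nu^k.\tag{PE}$$

Here $\lambda_k>0$ is the stepsize, while $\varepsilon_k\ge0$ and $\nu^k\in\mathbb R^n$ measure the errors. The subdifferential is taken in the first variable, and $g\in\partial_\varepsilon\varphi(u)$ means that $\varphi(x)\ge\varphi(u)+\langle g,x-u\rangle-\varepsilon$ for all $x$.

Our purpose is to give a simpler proof of the main result of Alvarez and Cominetti [2, Theorem 1].

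**Theorem 1.** *Assume that $S(P)$ is nonempty and bounded, and that*

(a) $r_k\to0$,

(b) $\sum\lambda_k=\infty$,

(c) $\sum[\varepsilon_k+\|\nu^k\|]\lambda_k<\infty$.

*Then every sequence $u^k$ satisfying* (PE) *converges to a point of $S(P)$.*

Combinations of penalization with proximal steps were studied earlier by Kaplan [9], Auslender et al. [4] and Cominetti [6], among others. What distinguishes Theorem 1 is that $r_k$ may tend to zero at any speed, not necessarily monotonically, while (P) may have many solutions. The continuous-time counterpart is due to Baillon and Cominetti [5]. Later work treats general penalty schemes [7], hybrid projection-proximal methods [1] and nonautonomous evolutions in Hilbert spaces [3]. The paper [2] also proves a dual convergence theorem under further hypotheses, which we do not revisit.

The proof in [2] follows the projection-scaling method of [5]. A general theorem on distances first gives $\operatorname{dist}(u^k,S(P))\to0$. The iteration is then projected onto the orthogonal complement of the directions along which it converges. A chain rule for $\varepsilon$-subdifferentials turns the projected iteration into a proximal scheme for log-sum-exp functions, with rescaled stepsizes. Finally, the distance theorem is applied again, to an auxiliary minimax problem, to show that these stepsizes are summable.

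The proof below uses none of these steps. If a bounded sequence does not converge, it has two distinct cluster points at maximal distance. Near one of them, a translation by half the segment towards the other does not increase $f(\cdot,r)$ when $r$ is small. Up to summable errors, this prevents the iterates from coming back to the first point once they have been near the second, which is a contradiction. Two short standard estimates give boundedness and optimality of the limit.

Several ingredients come from earlier work. Lemma 1 is a variant of [2, Lemma 1]. Claims 1 and 2 are Fejér-type estimates like those in the proof of [2, Theorem 3], here with a fixed reference point. Discarding the constraints that do not vary, and letting the largest remaining exponential dominate, is a mechanism present in [2, 5, 8]. Testing a sequence along the difference of two cluster points is familiar from Opial's argument [10]. The new point, as far as we know, is to choose the two points at maximal distance, so that a local, one-sided inequality at just one of them suffices.

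## 2. Proof of Theorem 1: primal convergence

### 2.1. A general convergence result for bounded sequences

Let $\varphi_k:\mathbb R^n\to\mathbb R$ be convex functions, and let $u^k$ satisfy

$$\frac{u^k-u^{k-1}}{\lambda_k}\in-\partial_{\varepsilon_k}\varphi_k(u^k)+\nu^k\tag{1}$$

with $\lambda_k>0$ and $\varepsilon_k\ge0$. Put $\eta_k=[\varepsilon_k+\|\nu^k\|]\lambda_k$. The vector $\nu^k-(u^k-u^{k-1})/\lambda_k$ is an $\varepsilon_k$-subgradient of $\varphi_k$ at $u^k$. Writing its defining inequality at $x=u^k-h$, we obtain, for every $h\in\mathbb R^n$,

$$\langle u^k-u^{k-1},h\rangle\le\lambda_k\big[\varphi_k(u^k-h)-\varphi_k(u^k)\big]+\eta_k\max\{1,\|h\|\}.\tag{2}$$

This is the only property of the iteration that we shall use.

**Theorem 2.** *Let $u^k$ be a bounded sequence satisfying* (1) *with $\sum\eta_k<\infty$. Assume that*

(H) *any two distinct points of $\mathbb R^n$ can be labelled $p$ and $q$ in such a way that, for $h=\frac12(p-q)$ and some $\rho>0$ and $k_0$,*

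$$\varphi_k(x-h)\le\varphi_k(x)\quad\text{whenever }\|x-p\|\le\rho\text{ and }k\ge k_0.$$

*Then $u^k$ converges.*

*Proof.* The set $\Omega$ of cluster points of $u^k$ is nonempty and compact. Suppose that it is not a singleton. Choose two points of $\Omega$ at maximal distance, and let $p,q,h,\rho$ be as in (H). For every $x\in\Omega$,

$$\|x-p\|^2+4\langle x-p,h\rangle=\|x-q\|^2-\|p-q\|^2\le0.$$

Set $a_k=\langle u^k-p,h\rangle$ and $\ell=-\rho^2/8$. Since $u^k$ is bounded and all its cluster points satisfy the above inequality, we have $\|u^k-p\|^2+4a_k\le\rho^2/2$ for large $k$. Hence, for large $k$, the inequality $a_k>\ell$ forces $\|u^k-p\|\le\rho$, and then (2) and (H) give

$$a_k\le a_{k-1}+\eta_k\max\{1,\|h\|\}.$$

By Lemma 1 below, $\max\{a_k,\ell\}$ converges. However, it tends to $0$ along a subsequence on which $u^k\to p$, and to $\max\{-2\|h\|^2,\ell\}<0$ along one on which $u^k\to q$. This contradiction shows that $\Omega$ is a singleton. □

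It remains to prove the elementary fact just invoked, which will serve once more in Sect. 2.2.

**Lemma 1.** *Let $a_k$ and $\ell$ be real numbers, and let $\zeta_k\ge0$ be summable. Suppose that, for all large $k$, $a_k>\ell$ implies $a_k\le a_{k-1}+\zeta_k$. Then $\beta_k=\max\{a_k,\ell\}$ has a finite limit.*

*Proof.* For large $k$ we have $\beta_k\le\beta_{k-1}+\zeta_k$. This follows from the hypothesis if $a_k>\ell$, and from $\beta_k=\ell\le\beta_{k-1}$ otherwise. Thus $\beta_k+\sum_{j>k}\zeta_j$ is eventually nonincreasing and is bounded below by $\ell$. It therefore converges, and so does $\beta_k$. □

### 2.2. Proof of Theorem 1

From now on $\varphi_k=f(\cdot,r_k)$, so that (PE) is (1), and (c) reads $\sum\eta_k<\infty$. We need the following property of the penalty, whose proof is given at the end of the section.

**Lemma 2.** *If $r_k\to0^+$, the functions $\varphi_k=f(\cdot,r_k)$ satisfy* (H).

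Fix $y\in S(P)$. We first observe that, whenever $k_j\to\infty$ and $x_j\to x$,

$$\limsup_j\big[\varphi_{k_j}(x_j)-\varphi_{k_j}(y)\big]\le0\quad\Longrightarrow\quad x\in S(P).\tag{3}$$

Indeed, $\varphi_k(y)\le c^{\mathrm T}y+mr_k$, so that $\limsup_j\varphi_{k_j}(x_j)\le c^{\mathrm T}y$. As the penalty terms are positive, this gives $c^{\mathrm T}x\le c^{\mathrm T}y$. Moreover $x$ is feasible, because $s_i(x)>0$ would make the $i$th penalty term tend to $+\infty$.

**Claim 1.** *The sequence $u^k$ is bounded.*

Take $R\ge1$ so large that the sphere $\{x:\|x-y\|=R\}$ does not meet $S(P)$. By (3) and compactness, for all large $k$ we have $\varphi_k(x)>\varphi_k(y)$ at every point $x$ of this sphere. By convexity, the same then holds whenever $\|x-y\|>R$.

Put $d_k=\|u^k-y\|$. If $k$ is large and $d_k>R$, the Cauchy–Schwarz inequality and (2) with $h=u^k-y$ give

$$d_k(d_k-d_{k-1})\le\langle u^k-u^{k-1},u^k-y\rangle\le\eta_kd_k,$$

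that is, $d_k\le d_{k-1}+\eta_k$. By Lemma 1, $\max\{d_k,R\}$ has a finite limit, which proves the claim.

**Claim 2.** *The sequence $u^k$ converges to a point of $S(P)$.*

By Claim 1, Lemma 2 and Theorem 2, $u^k$ has a limit $u^\infty$. Take again $h=u^k-y$ in (2). The left-hand side is at least $d_k(d_k-d_{k-1})\ge\frac12(d_k^2-d_{k-1}^2)$. With $C=\sup_k\max\{1,d_k\}$, summation yields

$$\sum_{k=1}^N\lambda_k\big[\varphi_k(u^k)-\varphi_k(y)\big]\le\tfrac12d_0^2+C\sum_{k=1}^\infty\eta_k\qquad\text{for all }N.$$

In view of (b), we get $\liminf_k[\varphi_k(u^k)-\varphi_k(y)]\le0$, and (3) shows that $u^\infty\in S(P)$. This proves Theorem 1. □

*Proof of Lemma 2.* Given two distinct points, let $z$ be their midpoint, and let $J$ be the set of indices $i$ for which $s_i$ takes different values at the two points. With either labelling we have $p-h=z$, and $A_ih=0$ for $i\notin J$. Hence

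$$\Delta_k(x):=\varphi_k(x)-\varphi_k(x-h)=c^{\mathrm T}h+r_k\sum_{i\in J}\Big(e^{s_i(x)/r_k}-e^{s_i(x-h)/r_k}\Big).$$

If $J=\emptyset$, it suffices to label the points so that $c^{\mathrm T}h\ge0$.

Otherwise, let $M$ be the largest value taken at the two points by the functions $s_i$, $i\in J$. For $i\in J$, the number $s_i(z)$ is the average of two different numbers not exceeding $M$, so $s_i(z)<M$. Choose $\delta>0$ such that $s_i(z)<M-2\delta$ for all $i\in J$, and such that $\delta<M$ if $M>0$. With either labelling, continuity gives

$$s_i(x-h)\le M-2\delta\qquad\text{for all }i\in J\text{ and all }x\text{ near }p.\tag{4}$$

We distinguish two cases, neither of which depends on the labelling.

*Case 1: $M\le0$ and $c^{\mathrm T}h\ne0$.* Label the points so that $c^{\mathrm T}h>0$. By (4), for $x$ near $p$,

$$\Delta_k(x)\ge c^{\mathrm T}h-mr_k.$$

*Case 2: $M>0$ or $c^{\mathrm T}h=0$.* Label the points so that $s_j(p)=M$ for some $j\in J$. For $x$ near $p$ we have $s_j(x)\ge M-\delta$, and therefore, by (4),

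$$\Delta_k(x)\ge c^{\mathrm T}h+r_ke^{(M-\delta)/r_k}\big(1-me^{-\delta/r_k}\big).$$

The last term is positive for large $k$, and it tends to $+\infty$ if $M>0$.

In both cases the lower bound is independent of $x$ and is positive for large $k$. This is (H). □

*Remark.* Theorem 2 and Lemma 2 use neither (b) nor any assumption on $S(P)$. Thus, for arbitrary $A$, $b$ and $c$, every bounded sequence satisfying (PE) with (a) and (c) converges. Boundedness of $S(P)$ serves only to bound the iterates, and (b) only to show that their limit is optimal.
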